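\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LC}{\mathcal{L}_n}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{On the Distance from a Convex Measure to the Log-Concave Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to dimension-free constants, how far a convex measure on $\R^n$ is from the class of log-concave measures. We treat R\'enyi divergences from the class for all convex measures. For $s$-concave measures we also treat total variation ($s \geq -1$), relative entropy to the class ($s \geq -\frac12$) and quadratic Wasserstein distance (isotropic measures, $s > -\frac12$), and show that all three are governed by the var-entropy. For $-\infty < s < 0$, we find the exact mass of the log-concave component that every $s$-concave measure must contain.
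\end{abstract}

\section{Introduction}

Many inequalities for log-concave measures extend to Borell's $s$-concave measures with $s<0$, at a cost depending on $s$ and on the dimension $n$. This is the case for thin-shell estimates \cite{FGP}, reverse entropy power inequalities \cite{BM12} and concentration of information \cite{FLM}. It is also the case for the comparison of statistical distances of Meckes and Meckes \cite{MM}, which Marsiglietti and Pandey \cite{MP} extended to isotropic $s$-concave measures. Several of the constants in \cite{MP} grow with the product $n|s|$.

This suggests using the same distances to compare the two classes themselves. \emph{How far is a given convex measure from the nearest log-concave measure, and does the answer depend on the distance?}

Let $\mu, \nu$ be probability measures on $\R^n$ with densities $f,g$. As in \cite{MP}, we set
$$ d_{TV}(\mu,\nu) = \int |f-g| \in [0,2], \qquad W_2(\mu,\nu) = \inf_{X \sim \mu, \, Z \sim \nu} \E[|X-Z|^2]^{\frac12}. $$
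The R\'enyi divergence of order $p$ is
$$ D_p(\nu \| \mu) = \frac{1}{p-1} \log \int g^p f^{1-p}. $$
The limiting cases are the relative entropy $D_1(\nu \| \mu) = D(\nu \| \mu) = \int g \log (g/f)$ and $D_\infty(\nu \| \mu) = \log \|g/f\|_\infty$. Recall that $D_p$ is non-decreasing in $p$, and that $D_p \geq \frac12 \min(p,1) \, d_{TV}^2$ (see \cite{EH}). The entropy of $\mu$ is $h(\mu) = -\int f \log f$, and its R\'enyi entropy is $h_\alpha(\mu) = \frac{1}{1-\alpha} \log \int f^\alpha$.

Let $\LC$ be the set of probability measures on $\R^n$ with a log-concave density. We write $d_{TV}(\mu,\LC)$, $W_2(\mu,\LC)$, $D(\mu \| \LC)$ and $D_p(\LC \| \mu)$ for the corresponding infima over $\nu \in \LC$. Two of them have a statistical meaning. The infimum $D(\mu \| \LC)$ is the error of the log-concave projection of $\mu$, studied by D\"umbgen, Samworth and Schuhmacher \cite{DSS}. The number $e^{-D_\infty(\LC \| \mu)}$ is the largest weight of a log-concave component of $\mu$, whose estimation is considered in \cite{AJ}.

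Our answer is in terms of the normalized var-entropy
$$ v = v(\mu) = \frac1n \Var(\log f(X)), \qquad X \sim \mu. $$
We prove that if $\mu$ is $s$-concave, then
\begin{align*}
D_p(\LC \| \mu) &= \tfrac12 \log(1+v) + O_p(1) && (s \geq -1, \ 0<p \leq \infty), \\
2 - d_{TV}(\mu,\LC) &\asymp \sqrt{\log(2+v)/(1+v)} && (s \geq -1), \\
1 + D(\mu \| \LC) &\asymp 1+v && (s \geq -\tfrac12), \\
1 + W_2(\mu,\LC)^2 &\asymp_s 1+v && (s > -\tfrac12, \ \mu \text{ isotropic}).
\end{align*}
Here $A \asymp B$ means $cA \leq B \leq CA$. The constants $c,C>0$ may change from line to line. They are universal, as are those in $O(1)$, unless a subscript shows a dependence. The last two lines come from formulas with a bounded additive error. In the same ranges, an explicit log-concave measure attains $D(\mu \| \LC)$ to within $1$, and $W_2(\mu,\LC)$ is the standard deviation of $|X|$ up to $O_s(1)$.

These formulas are informative when the distances are large. For small distances, we prove that $d_{TV}(\mu,\LC)$ controls $D_p(\LC \| \mu)$ for every finite $p$, uniformly over all convex measures in all dimensions. Finally, for $-\infty<s<0$ we compute the exact maximum of $D_\infty(\LC \| \mu)$ over $s$-concave $\mu$, and we show that the supremum of $d_{TV}(\mu,\LC)$ is of order $\min(1,n|s|)$. So the two classes merge in total variation precisely when $n|s| \to 0$.

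The closest earlier results concern the information content $\log f(X)$. Bobkov and Madiman \cite{BM11a} proved that $v$ is bounded on $\LC$, and the sharp bound is $v \leq 1$ (see \cite{FMW}). Fradelizi, Li and Madiman \cite{FLM} found the sharp bound for $s$-concave measures. The four estimates above give a converse: in their ranges of $s$, a measure with bounded $v$ is at bounded distance from $\LC$, and its overlap with some member of $\LC$ is bounded below. Convex measures are compared with uniform measures on convex bodies in \cite{BM12}, and heavy tails are shown to obstruct thin-shell concentration in \cite{FGP}. We are not aware of earlier two-sided estimates for the distance from a general convex measure to $\LC$.

Section 2 gathers the tools and constructs a family of log-concave minorants. The main results are stated and proved in Section 3.

\section{Preliminaries on convex measures}

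\subsection{Definition}

Let $s \in [-\infty,0]$. A probability measure $\mu$ on $\R^n$ is $s$-concave if
$$ \mu((1-\lambda)A + \lambda B) \geq \left( (1-\lambda) \mu(A)^s + \lambda \mu(B)^s \right)^{\frac1s} $$
for all $\lambda \in (0,1)$ and all compact sets $A,B$ of positive measure. The limiting cases $s=0$ and $s=-\infty$ define log-concave and convex measures. The classes grow as $s$ decreases. All our convex measures are assumed to have a density.

Call $\beta \geq 0$ \emph{admissible} for $\mu$ if $\mu$ is $(-1/\beta)$-concave. Thus $\beta = 0$ is admissible for every convex measure. By Borell's theorem \cite{Bor75}, $\beta$ is admissible if and only if the density can be written as
\begin{equation}\label{borell}
f = V^{-N}, \qquad N = n+\beta, \qquad V \colon \R^n \to (0,+\infty] \ \text{ convex}.
\end{equation}
A measure is isotropic if it is centered with identity covariance. We write $\sd$ for standard deviation, $\|\cdot\|_a$ for the $L^a$ norm of a random variable, $\psi = \Gamma'/\Gamma$, and $K_x = x^x e^{-x}/\Gamma(x)$. By Stirling's formula,
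\begin{equation}\label{stirling}
e^{-\frac{1}{12x}} \sqrt{\frac{x}{2\pi}} \leq K_x \leq \sqrt{\frac{x}{2\pi}}, \qquad x>0.
\end{equation}

\subsection{Inequalities for log-concave measures}

The following one-dimensional facts are standard (see, e.g., \cite{LV}, \cite{BM11b}, \cite{KPB}).

\begin{lemma}\label{one-dim}
Let $q$ be a log-concave probability density on $\R$, with mean $m$ and standard deviation $\delta$. Then
$$ q(t) \leq \frac{C}{\delta} e^{-c|t-m|/\delta} \ \text{ for all } t, \qquad q(t) \geq \frac{c_0}{\delta} \ \text{ for } |t-m| \leq c_0 \delta, $$
where $c_0 \in (0,1)$ is universal. Moreover, $h(q) \leq 1 - \log \|q\|_\infty$. If $q$ is supported on $[0,\infty)$, then $\delta \leq m$.
\end{lemma}

Part (i) of the next lemma goes back to Borell \cite{Bor73}, and part (ii) is from \cite{BGG} and \cite{FMW}. Both are recalled in \cite[Section 3]{FLM}.

\begin{lemma}\label{moments}
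(i) If $F$ is log-concave and integrable on $(0,\infty)$, then $a \mapsto \frac{1}{\Gamma(a)} \int_0^\infty t^{a-1} F(t) \, dt$ is log-concave on $(0,\infty)$.

(ii) If $g$ is a log-concave density on $\R^n$, then $b \mapsto b^n \int g^b$ is log-concave on $(0,\infty)$.
\end{lemma}

We need two consequences. The first is the concentration of information of \cite{BM11a}, \cite{FMW}. The second is a dimensional entropy inequality of the kind studied in \cite{BGG}.

\begin{lemma}\label{info}
Let $\nu \in \LC$ have density $g$. Then, for all $L>0$ and all $\nu' \in \LC$,
\begin{equation}\label{tail}
\nu \left( |\log g + h(\nu)| > L \right) \leq 2 e^{-\frac14 \min(L^2/n, \, L)},
\end{equation}
\begin{equation}\label{cross}
-\int \log g \, d\nu' \geq h(\nu) + n \left( e^{(h(\nu') - h(\nu))/n} - 1 \right).
\end{equation}
\end{lemma}

\begin{proof}
Write $h = h(\nu)$. The concave function $\log(b^n \int g^b)$ lies below its tangent at $b=1$, that is,
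$$ \log \int g^b \leq (b-1)(n-h) - n \log b. $$
Taking $b = 1+a$ with $|a| \leq \frac12$ gives $\log \int e^{a(\log g + h)} d\nu \leq n(a - \log(1+a)) \leq na^2$. Markov's inequality with $a = \pm \min(\frac{L}{2n}, \frac12)$ yields \eqref{tail}. Next, since relative entropy is non-negative,
$$ h(\nu') \leq -b \int \log g \, d\nu' + \log \int g^b. $$
Combining the two displays with $b = e^{(h - h(\nu'))/n}$ yields \eqref{cross}.
\end{proof}

The Kannan--Lov\'asz--Simonovits conjecture, recently proved in \cite[Theorem 1.1]{BKL} and \cite{SZ}, states that the Poincar\'e constant of a log-concave vector $Z$ is at most $C \|\Cov(Z)\|_{op}$. Together with the exponential concentration implied by a Poincar\'e inequality \cite{GM}, it gives the next lemma, which is used only in Theorem \ref{wass}.

\begin{lemma}\label{kls}
Let $Z$ be a log-concave random vector with $\Cov(Z) \leq R^2 \, \mathrm{Id}$. Then, for all $b \geq 1$,
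$$ \big\| \, |Z| - \E|Z| \, \big\|_b \leq C b R. $$
\end{lemma}

\subsection{Log-concave minorants of the density of convex measures}

Let $X \sim \mu$, let $\beta$ be admissible, and let $V,N$ be as in \eqref{borell}. For $t>0$, define
\begin{equation}\label{minorant}
g_t = \left( \frac{et}{N} \right)^N e^{-tV} = f \, e^{-N(e^w - 1 - w)}, \qquad w = \log \frac{tV}{N} = \log \frac{t}{N} - \frac{\log f}{N}.
\end{equation}
The first expression shows that $g_t$ is log-concave, and the second that $g_t \leq f$. Let $\nu_t \in \LC$ have density $g_t / \int g_t$. We will use that $e^w - 1 - w$ is at most $w^2$ for $|w| \leq 1$, and at most $2w^2$ for $|w| \leq 2$.

The measure $\mu$ is a mixture of the $\nu_t$. The construction imitates the representation of Student distributions as Gaussian scale mixtures, and uses the perspective function as in \cite{BM11b}, \cite{FLM}. Let $G$ be a Gamma variable of shape $N$ and scale $1$, independent of $X$, and set
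$$ T = \frac{G}{V(X)}, \qquad Y = TX. $$
The pair $(X,T)$ has density $t^{N-1} e^{-tV(x)}/\Gamma(N)$, so the law of $X$ given $T=t$ is $\nu_t$. The pair $(Y,T)$ has density $t^{\beta-1} e^{-tV(y/t)}/\Gamma(N)$, and $tV(y/t)$ is jointly convex. By Pr\'ekopa's theorem, the density of $T$ is
\begin{equation}\label{rho}
\rho(t) = t^{\beta-1} F(t), \qquad \text{where } F(t) = \frac{t^n}{\Gamma(N)} \int e^{-tV} \text{ is log-concave.}
\end{equation}
Since $\rho$ is integrable, $F$ decays exponentially and is integrable too. If $\beta \geq 1$, then $Y$ and $T$ are both log-concave. Comparing \eqref{minorant} and \eqref{rho}, we get
\begin{equation}\label{mass}
\int g_t = \frac{t \rho(t)}{K_N}.
\end{equation}

\subsection{Var-entropy of convex measures}

Define the concentration function of the information content at scale $\sqrt{n}$,
$$ Q = Q(\mu) = \sup_{u \in \R} \P \left( u \leq \log f(X) \leq u + \sqrt{n} \right). $$
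By Chebyshev's inequality, $\log f(X)$ lies in an interval of length $4\sqrt{nv}$ with probability at least $\frac34$. Covering this interval, we obtain for all $\ell>0$,
\begin{equation}\label{pigeon}
\sup_{u \in \R} \P \left( u \leq \log f(X) \leq u + \ell \right) \geq \frac34 \left( 1 + \frac{4\sqrt{nv}}{\ell} \right)^{-1}.
\end{equation}

\begin{lemma}\label{sigma}
Let $\beta \in [1,3]$ be admissible, and let $\sigma = \sd(T)/\E[T]$. Then $\sigma \leq 1$, and
$$ \sup_{t>0} t\rho(t) \asymp \frac{1}{\sigma}, \qquad n\sigma^2 \asymp 1+v, \qquad Q \asymp \frac{1}{\sqrt{1+v}}. $$
In particular, $v \leq Cn$.
\end{lemma}

\begin{proof}
Note that $\sup_t t\rho(t)$ is the maximum of the density of $\log T$. This quantity, $\sigma$ and $\Var(\log T)$ do not change when $T$ is rescaled, so to compare them we may assume $\E[T]=1$. Lemma \ref{one-dim} gives $\sigma \leq 1$ and $\sup_t t\rho(t) \asymp 1/\sigma$. In particular, $\Var(\log T) \geq c\sigma^2$. Since $|\log t| \leq 2|t-1|$ for $t \geq \frac12$, it also gives
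$$ \Var(\log T) \leq \E[\log^2 T] \leq 4\sigma^2 + \frac{C}{\sigma} e^{-\frac{c}{2\sigma}} \int_0^{1/2} \log^2 t \, dt \leq C\sigma^2. $$
Now $N \log T = \log f(X) + N \log G$ is a sum of independent variables, with $N \asymp n$ and $\Var(N \log G) = N^2 \psi'(N) \asymp n$. Taking variances gives $n\sigma^2 \asymp 1+v$.

By Chebyshev's inequality for $N \log G$, some interval of length $C\sqrt{n}$ contains $N\log T$ with probability at least $Q/2$. The density of $N \log T$ is at most $C/(n\sigma)$, so $Q \leq C/(\sqrt{n}\sigma) \leq C/\sqrt{1+v}$. The reverse bound is \eqref{pigeon}.
\end{proof}

\section{Main results and proofs}

We begin with a bound on the overlap of $\mu$ with any log-concave function.

\begin{lemma}\label{overlap}
Let $\mu$ have density $f$ and let $\nu \in \LC$ have density $g$. For all $\tau>0$ and $r \geq 1$,
$$ \int \min(f, \tau g) \leq 3rQ(\mu) + 3\tau e^{-\frac{1}{16} \min(r^2, \, r\sqrt{n})}. $$
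\end{lemma}

\begin{proof}
Let $X \sim \mu$ and $Z \sim \nu$, and let $\xi$ be uniform on $[0,1]$ and independent of both. The density of $\xi f(X)$ is $a \mapsto \vol\{f>a\}$, and similarly for $\xi g(Z)$. Let $I$ be the set of $a>0$ with $|\log(a/\tau) + h(\nu)| \leq r\sqrt{n}$. Then
\begin{align*}
\int \min(f,\tau g) &\leq \int_I \vol\{f>a\} \, da + \int_{(0,\infty) \setminus I} \vol\{\tau g > a\} \, da \\
&= \P(\xi f(X) \in I) + \tau \, \P \left( |\log g(Z) + h(\nu) + \log \xi| > r\sqrt{n} \right).
\end{align*}
Conditioning on $\xi$, the first probability is at most $\lceil 2r \rceil Q \leq 3rQ$. For the second, apply \eqref{tail} with $L = r\sqrt{n}/2$, and note that $\P(|\log \xi| > L) = e^{-L}$.
\end{proof}

The first theorem shows that the R\'enyi divergences from $\LC$ agree up to additive constants.

\begin{theorem}\label{renyi}
Let $\mu$ be a convex measure on $\R^n$. For all $p \in (0,\infty]$,
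$$ \log \frac{1}{Q(\mu)} - C\max \left( 1,\frac1p \right) \leq D_p(\LC \| \mu) \leq \log \frac{1}{Q(\mu)} + \frac14. $$
If $\mu$ is $s$-concave with $s \geq -1$, then $D_p(\LC \| \mu) = \frac12 \log(1+v(\mu)) + O_p(1)$.
\end{theorem}

\begin{proof}
Take $\beta=0$ in \eqref{minorant}. We have $g_t \geq e^{-1/4} f$ on the set $\{|w| \leq \frac{1}{2\sqrt{n}}\}$. This is the set where $\log f$ belongs to an interval of length $\sqrt{n}$, whose center runs over $\R$ as $t$ varies. Hence $\sup_t \int g_t \geq e^{-1/4} Q$. Since $D_\infty(\nu_t \| \mu) \leq -\log \int g_t$, the upper bound follows.

For the lower bound, we may assume $p<1$ by monotonicity. Let $\nu \in \LC$ have density $g$, and set $J(\tau) = \int \min(f,\tau g)$. We have $J(\tau) \leq \tau$. For $\tau \geq Q$, Lemma \ref{overlap} with $r = 1 + 16\log(\tau/Q)$ gives $J(\tau) \leq CQ(1+\log(\tau/Q))$. Therefore,
\begin{align*}
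\int g^p f^{1-p} = p(1-p) \int_0^\infty \frac{J(\tau)}{\tau^{p+1}} \, d\tau
&\leq p(1-p) \, Q^{1-p} \left( \frac{1}{1-p} + \frac{C}{p} + \frac{C}{p^2} \right) \\
&\leq Q^{1-p} e^{2C(1-p)/p},
\end{align*}
which is the desired bound. The last statement follows from Lemma \ref{sigma} with $\beta=1$.
\end{proof}

Next, we reverse Pinsker's inequality for the distance to the class. Unlike the comparisons with a fixed Gaussian in \cite{MP}, this requires no isotropy or moment assumption, and the constants depend on neither $n$ nor $s$.

\begin{theorem}\label{small}
Let $\mu$ be a convex measure on $\R^n$ with $d_{TV}(\mu,\LC) \leq \eps$, where $\eps \in (0,1]$. Then
$$ D(\LC \| \mu) \leq C \eps \log \frac{e}{\eps}, \qquad D_p(\LC \| \mu) \leq C \eps^{\frac{1}{64p}} \quad \text{for } 1 \leq p < \infty. $$
\end{theorem}

\begin{proof}
Since $2 - d_{TV}(\mu,\nu) = 2\int \min(f,g)$, Lemma \ref{overlap} with $\tau=1$ and $r$ a large constant gives $Q \geq c$. By Theorem \ref{renyi},
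\begin{equation}\label{crude}
D_\infty(\LC \| \mu) \leq C.
\end{equation}
By a limiting argument, we may assume that $\int |f-g| \leq \eps$ for the density $g$ of some $\nu \in \LC$. Write $h = h(\nu)$. Fix $r \geq 1$, and set $L = \max(\sqrt{rn}, r)$, $R = e^{8r}$ and
$$ B = \{ g/2 \leq f \leq 2g \} \cap \{ |\log g + h| \leq L \}. $$
Outside the first set we have $g \leq 2|f-g|$. With \eqref{tail}, this gives $\nu(B^c) \leq 2\eps + 2e^{-r/4}$.

We claim that there is a log-concave function $\tilde{g}$ with $\tilde{g} \leq Rf$ everywhere and $\tilde{g} \geq f$ on $B$. Note that $|\log f + h| \leq 2L$ on $B$. If $r \leq n$, take $\beta=0$ and $t = ne^{-h/n}$ in \eqref{minorant}. On $B$ we have $|w| \leq 2L/n \leq 2$, so $n(e^w-1-w) \leq 8r$, and $\tilde{g} = Rg_t$ works. If $r>n$, then $L=r$, and we take $\tilde{g}$ to be $e^{2r-h}$ times the indicator of the convex set $\{f \geq e^{-2r-h}\}$.

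The function $\bar{g} = \min(g,\tilde{g})$ is log-concave and satisfies
$$ \bar{g} \leq Rf, \qquad \int (\bar{g} - f)_+ \leq \eps, \qquad 1 \geq a := \int \bar{g} \geq \int_B \min(f,g) \geq 1 - 3\eps - 2e^{-r/4}. $$
Suppose that $a \geq \frac12$, and let $\bar{\nu} \in \LC$ have density $\bar{g}/a$. For $0 \leq y \leq R$ and $p \geq 2$,
$$ y \log y \leq (1+\log R)(y-1)_+, \qquad y^p \leq 1 + pR^{p-1}(y-1)_+. $$
Applying these with $y = \bar{g}/f$, and using $-\log a \leq 2(1-a)$, we get
$$ D(\bar{\nu} \| \mu) \leq 2(1+8r)\eps + 2(1-a), \qquad D_p(\bar{\nu} \| \mu) \leq 2R^{p-1}\eps + 4(1-a). $$
For the first bound, choose $r = 4\log(1/\eps)$, so that $e^{-r/4} = \eps$. For the second, choose $r = \frac{1}{8p} \log(1/\eps)$, so that $R^{p-1}\eps = \eps^{1/p}$ and $e^{-r/4} = \eps^{1/(32p)}$. In either case, if $e^{-r/4} \leq \frac{1}{10}$, then $r \geq 1$ and $a \geq \frac12$, and the result follows. Otherwise it follows from \eqref{crude}. The range $1 \leq p<2$ follows from the bound $C\eps^{1/64}$ just obtained for $p=2$.
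\end{proof}

We turn to the total variation distance, where a logarithmic factor appears.

\begin{theorem}\label{tv}
Let $s \geq -1$. Let $\mu$ be an $s$-concave measure on $\R^n$. Then
$$ 2 - d_{TV}(\mu,\LC) \asymp \sqrt{\frac{\log(2+v(\mu))}{1+v(\mu)}}. $$
\end{theorem}

\begin{proof}
Take $\beta=1$ and set $A = \sqrt{1+v}$. By Lemma \ref{sigma}, $Q \asymp 1/A$ and $A \leq C\sqrt{n}$. If $r$ is a large enough constant multiple of $\sqrt{\log(2A)}$, then $\min(r^2, r\sqrt{n}) \geq 16\log A$. Lemma \ref{overlap} with $\tau=1$ now gives the upper bound.

If $A$ is bounded, the lower bound follows from the case $p=\infty$ of Theorem \ref{renyi}. So assume that $A$ is large. By \eqref{stirling}, \eqref{mass} and Lemma \ref{sigma}, there is a universal $C_1$ such that $\int g_t \leq C_1/A$ for all $t$. Set
$$ w_0 = \min \left( 1, \sqrt{\frac{\log(A/C_1)}{N}} \right) \asymp \sqrt{\frac{\log A}{n}}. $$
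On $\{|w| \leq w_0\}$, the density of $\nu_t$ is at least $(A/C_1) e^{-Nw_0^2} f \geq f$. Hence $2 - d_{TV}(\mu,\nu_t) \geq 2\mu(|w| \leq w_0)$. By \eqref{pigeon} with $\ell = 2Nw_0$, the supremum of the right-hand side over $t$ is at least $c\sqrt{\log A}/A$.
\end{proof}

The following theorem identifies the error of the log-concave projection, and gives an explicit measure that nearly attains it.

\begin{theorem}\label{kl}
Let $s \geq -\frac12$. Let $\mu$ be an $s$-concave measure on $\R^n$ with density $f$, and let $\alpha = \frac{n+1}{n+2}$. Let $\nu^* \in \LC$ have density proportional to
$$ \exp \left( - \frac{n+1}{\int f^\alpha} \, f^{-\frac{1}{n+2}} \right). $$
Then
\begin{equation}\label{one-nat}
D(\mu \| \nu^*) - 1 \leq D(\mu \| \LC) \leq D(\mu \| \nu^*).
\end{equation}
Moreover,
\begin{equation}\label{kl-formula}
D(\mu \| \LC) = h_\alpha(\mu) - h(\mu) - \frac12 \log(1+v(\mu)) + O(1),
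\end{equation}
and $1 + D(\mu \| \LC) \asymp 1+v(\mu)$.
\end{theorem}

\begin{proof}
Take $\beta=2$, so that $N = n+2$ and $\rho(t) = tF(t)$. The entropy $h(\mu)$ is finite by Lemma \ref{sigma}. Since $\E[1/T] = \int F < \infty$, we may define
$$ t_0 = \frac{1}{\E[1/T]} = \frac{n+1}{\E[V(X)]}, \qquad q(t) = t_0 F(t) = \frac{t_0}{t} \rho(t). $$
Then $\nu^* = \nu_{t_0}$, and $q$ is a log-concave probability density with mean $t_0$. By \eqref{rho},
\begin{equation}\label{potential}
-\log \frac{d\nu_t}{dx} = tV - n\log t + \log q(t) + \log \frac{\Gamma(N)}{t_0}.
\end{equation}
Set $B = n+1 + \log \Gamma(N) - (n+1) \log t_0$. Integrating \eqref{potential} against $\mu$ at $t=t_0$ gives
\begin{equation}\label{kl-up}
D(\mu \| \nu^*) + h(\mu) = B + \log q(t_0).
\end{equation}

Now let $\nu \in \LC$ have density $g$. Apply \eqref{cross} with $\nu' = \nu_t$, and integrate against $\rho$. Using $y-1 \geq \log y$ and then Jensen's inequality, we obtain
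\begin{align*}
D(\mu \| \nu) + h(\mu) = -\int \log g \, d\mu
&\geq h(\nu) + n \left( e^{-h(\nu)/n} \int e^{h(\nu_t)/n} \rho(t) \, dt - 1 \right) \\
&\geq n \log \int e^{h(\nu_t)/n} \, \frac{t}{t_0} \, q(t) \, dt \\
&\geq \int \left( h(\nu_t) + n \log \frac{t}{t_0} \right) q(t) \, dt.
\end{align*}
We compute $h(\nu_t)$ by integrating \eqref{potential} against $\nu_t$. Since
$$ \int t \left( \int V \, d\nu_t \right) q(t) \, dt = t_0 \, \E[V(X)] = n+1, $$
the last lower bound equals $B - h(q)$. By Lemma \ref{one-dim}, this is at least $B + \log q(t_0) - 1$. Together with \eqref{kl-up}, this proves \eqref{one-nat}.

Let $\Delta = h_\alpha(\mu) - h(\mu) = N \left( \log \E[V(X)] - \E[\log V(X)] \right)$. Identity \eqref{kl-up} can be rewritten as
$$ D(\mu \| \nu^*) = \Delta + \log \frac{t_0 q(t_0)}{K_{n+1}}. $$
Let $\sigma_q t_0$ be the standard deviation of $q$. By Lemma \ref{one-dim}, $\sigma_q \leq 1$, and both $t_0 q(t_0)$ and $\sup_t t^2 q(t)/t_0 = \sup_t t\rho(t)$ are of order $1/\sigma_q$. Lemma \ref{sigma} then gives $\sigma_q \asymp \sigma$ and $t_0q(t_0)/K_{n+1} \asymp (1+v)^{-1/2}$. This proves \eqref{kl-formula}.

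Finally, let $S = \log(T/t_0)$, so that
$$ N \, \E[S] = \Delta + N(\psi(N) - \log(N-1)) = \Delta + O(1). $$
On one hand, $\E[S] \leq \log(\E[T]/t_0) = \log(1+\sigma_q^2) \leq C\sigma^2$. On the other hand, $\E[e^{-S}] = 1$ and the density of $S$ is at most $C/\sigma$, so
$$ \E[S] = \E[e^{-S} - 1 + S] \geq \tfrac13 \, \E[\min(S^2,1)] \geq c\sigma^2. $$
Hence $N \, \E[S] \asymp 1+v$, and \eqref{kl-formula} gives $c(1+v) - C \leq D(\mu \| \LC) \leq C(1+v)$. The last statement follows since $D(\mu \| \LC) \geq 0$.
\end{proof}

\begin{remark}
Fix $\beta \geq 2$, and let $\mu$ be the Cauchy type measure with density proportional to $(1+|x|^2)^{-(n+\beta)/2}$. Then $(1+|X|^2)^{-1}$ has the Beta distribution with parameters $(\frac{\beta}{2},\frac{n}{2})$. Thus $1+v \asymp_\beta n$, and \eqref{kl-formula} becomes
$$ D(\mu \| \LC) = n \left( \log \frac{\Gamma(\frac{\beta-1}{2})}{\Gamma(\frac{\beta}{2})} + \frac12 \psi \Big( \frac{\beta}{2} \Big) \right) - \frac12 \log n + O_\beta(1). $$
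\end{remark}

The quantities above are affine invariant. The Wasserstein distance is not, so we now assume isotropy. Up to a bounded error, the distance to $\LC$ then comes entirely from the fluctuations of the Euclidean norm.

\begin{theorem}\label{wass}
Let $s \in (-\frac12,0)$. Let $\mu$ be an isotropic $s$-concave measure on $\R^n$, and let $X \sim \mu$. Then
$$ W_2(\mu,\LC) = \sd(|X|) + O_s(1), \qquad 1 + W_2(\mu,\LC)^2 \asymp_s 1 + v(\mu). $$
The constants are universal for $s \geq -\frac13$.
\end{theorem}

\begin{proof}
Take $\beta = \min(3, 1/|s|) \in (2,3]$. All constants below depend only on $\beta$. Rescale $(Y,T)$ so that $\E[T]=1$. We still have $X = Y/T$, with $Y$ and $T$ log-concave. Let $a = (2+\beta)/2 \in (2,\beta)$, and define $b$ by $\frac1a + \frac1b = \frac12$.

By \eqref{rho} and Lemma \ref{moments}(i), the function $\phi(x) = \log (\E[T^x]/\Gamma(\beta+x))$ is concave for $x>-\beta$. Hence $\phi(-a) \leq (1+a)\phi(0) - a\phi(1)$, which gives
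$$ 1 \leq \|1/T\|_2 \leq \|1/T\|_a \leq C_s. $$
Set $\theta = \sd(1/T)/\|1/T\|_2 \in [0,1]$. By H\"older's inequality and Lemma \ref{one-dim}, $\sd(1/T) \leq \|T-1\|_b \|1/T\|_a \leq C_s\sigma$. The lower bound on the density in Lemma \ref{one-dim} gives $\sd(1/T) \geq c\sigma$. Thus $n\theta^2 \asymp_s 1+v$ by Lemma \ref{sigma}. It remains to show that $\sd(|X|)$ and $W_2(\mu,\LC)$ are both equal to $\theta\sqrt{n} + O_s(1)$.

For a unit vector $u$, isotropy gives $\E|\langle Y,u \rangle| \leq \|T\|_2 \leq \sqrt2$. By Lemma \ref{one-dim}, $\Cov(Y) \leq C \, \mathrm{Id}$. Let $P$ be an orthogonal projection of rank $d$, and let $r_P = \E|PY|$. By H\"older's inequality and Lemma \ref{kls},
$$ \left\| \, |PX| - \frac{r_P}{T} \right\|_2 \leq \big\| \, |PY| - r_P \big\|_b \, \|1/T\|_a \leq C_s. $$
Comparing $L^2$ norms gives $r_P \|1/T\|_2 = \sqrt{d} + O_s(1)$. Comparing standard deviations then gives
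\begin{equation}\label{proj}
\sd(|PX|) = r_P \sd(1/T) + O_s(1) = \theta \sqrt{d} + O_s(1).
\end{equation}
In particular, $\sd(|X|) = \theta\sqrt{n} + O_s(1)$.

For the upper bound on $W_2$, let $m = \E[1/T]$. The vector $mY$ is log-concave, and
$$ \big\| \, |X - mY| \, \big\|_2 \leq r_{\mathrm{Id}} \sd(1/T) + \big\| \, |Y| - r_{\mathrm{Id}} \big\|_b \, \|1/T - m\|_a \leq \theta\sqrt{n} + C_s. $$

For the lower bound, let $Z$ be any log-concave vector coupled with $X$, and fix an orthonormal eigenbasis of $\Cov(Z)$. Let $P$ project onto the span of the eigenvectors with eigenvalue at most $4$, and let $d$ be its rank. Each of the other $n-d$ eigenvectors $u$ satisfies
$$ \|\langle X-Z,u \rangle\|_2 \geq \sd(\langle Z,u \rangle) - \sd(\langle X,u \rangle) \geq 1. $$
By \eqref{proj} and Lemma \ref{kls},
$$ \big\| \, |P(X-Z)| \, \big\|_2 \geq \sd(|PX|) - \sd(|PZ|) \geq \theta\sqrt{d} - C_s. $$
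Therefore,
$$ \big\| \, |X-Z| \, \big\|_2 \geq \sqrt{n-d + (\theta\sqrt{d} - C_s)_+^2} \geq \sqrt{n-d+\theta^2 d} - C_s \geq \theta\sqrt{n} - C_s, $$
which completes the proof.
\end{proof}

We now consider the worst case over the class of $s$-concave measures. For $\beta>0$, let $\mu_{n,\beta}$ be the Pareto measure on $\R^n$, with density proportional to $(1+|x|)^{-n-\beta}$. It is $(-1/\beta)$-concave.

\begin{theorem}\label{extremal}
Let $s \in (-\infty,0)$ and $\beta = 1/|s|$, and set
$$ \lambda_{n,s} = \frac{K_\beta}{K_{n+\beta}} = \frac{e^n \, \beta^\beta \, \Gamma(n+\beta)}{(n+\beta)^{n+\beta} \, \Gamma(\beta)} \geq \frac{e^{-|s|/12}}{\sqrt{1+n|s|}}. $$
For every $s$-concave measure $\mu$ on $\R^n$, there is $\nu \in \LC$ such that $\mu \geq \lambda_{n,s} \, \nu$. For $\mu = \mu_{n,\beta}$, the constant $\lambda_{n,s}$ cannot be increased. Moreover,
$$ \sup_{\mu \ s\text{-concave}} d_{TV}(\mu,\LC) \asymp d_{TV}(\mu_{n,\beta},\LC) \asymp \min(1, n|s|). $$
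\end{theorem}

\begin{proof}
The lower bound on $\lambda_{n,s}$ follows from \eqref{stirling}. The function $t\rho(t) = t^\beta F(t)$ is continuous and tends to $0$ at $0$ and at $\infty$, so it attains its maximum $M$ at some $t_1$. The concave function $\log F$ lies below $\log M - \beta \log t$, with equality at $t_1$. Hence it lies below the tangent of the latter at $t_1$, that is,
$$ F(t) \leq M t_1^{-\beta} e^{\beta - \beta t/t_1}. $$
Multiplying by $t^{\beta-1}$ and integrating gives $1 \leq M/K_\beta$. By \eqref{mass}, $\int g_{t_1} \geq \lambda_{n,s}$, so $\mu \geq \lambda_{n,s} \nu_{t_1}$. In particular,
$$ d_{TV}(\mu,\LC) \leq 2(1-\lambda_{n,s}) \leq 2\min(1,n|s|). $$

From now on, let $\mu = \mu_{n,\beta}$. Then $V(x) = V(0)(1+|x|)$, so $F(t)$ is proportional to $e^{-tV(0)}$ and $M = K_\beta$. Let $g \leq f$ be a log-concave function. By the Brunn--Minkowski inequality, its symmetric decreasing rearrangement is log-concave, and it is still at most $f$. We may thus assume that $g(x) = e^{\phi(|x|)}$, where $\phi$ is concave and lies below the convex function $\chi(y) = \log f(0) - N\log(1+y)$ on $(0,\infty)$.

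Some affine function separates $\phi$ from $\chi$, and its slope is negative because $\chi \to -\infty$. If the slope is at least $-N$, this function lies below the parallel tangent of $\chi$. Otherwise it lies below the tangent at $0$. The exponential of the tangent of $\chi$ at $y_0 \geq 0$, evaluated at $|x|$, is $g_t(x)$ with $t = N/(V(0)(1+y_0))$. Hence $g \leq g_t$ for some $t$, and $\int g \leq M/K_N = \lambda_{n,s}$.

It remains to bound $d_{TV}(\mu,\LC)$ from below. Let $g$ be a log-concave probability density, and let $\eps = \int |f-g|$. For $k \in \{f,g\}$ and $u>0$, set
$$ r_k(u) = \vol\{k > f(0)e^{-u}\}^{\frac1n}, \qquad q_k(u) = f(0) e^{-u} r_k(u)^n. $$
By the layer cake formula, $\int |q_f - q_g| \leq \eps$ and $\int q_f = 1$. Since $r_f(u)$ is proportional to $e^{u/N}-1$, the density $q_f$ is log-concave. It is the density of $-N\log \zeta$, where $\zeta$ has the Beta distribution with parameters $(\beta,n+1)$. Its mean and variance are therefore
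$$ m = \sum_{j=0}^n \frac{N}{\beta+j}, \qquad \delta^2 = \sum_{j=0}^n \left( \frac{N}{\beta+j} \right)^2 \geq m. $$
Let $L = c_0\delta/2$ and $\eta = 2\eps/c_0^2$, with $c_0$ from Lemma \ref{one-dim}. By averaging, there is $u \in [m - \frac{L}{2}, m+\frac{L}{2}]$ such that $|q_f - q_g| \leq \eps/L$ at each of the points $u-L$, $u$, $u+L$. At these points $q_f \geq c_0/\delta$, so $|q_g/q_f - 1| \leq \eta$.

If $\eta > \frac12$, we are done. Otherwise $r_g$ is positive at the three points, and the Brunn--Minkowski inequality gives $r_g(u-L) + r_g(u+L) \leq 2r_g(u)$. Hence
$$ 1 + \frac{4\eta}{n} \geq \left( \frac{1+\eta}{1-\eta} \right)^{\frac1n} \geq \frac{r_f(u-L) + r_f(u+L)}{2r_f(u)} = 1 + \frac{\cosh(L/N) - 1}{1 - e^{-u/N}} \geq 1 + \frac{L^2}{2Nu}. $$
Since $u \leq m+\delta \leq 2m$ and $L^2 \geq cm$, we conclude that $\eps \geq cn/N \geq \frac{c}{2} \min(1,n|s|)$.
\end{proof}

\begin{remark}
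Let $-1 \leq s<0$ and $\beta = 1/|s|$. By \cite[Corollary 5.4 and Remark 5.5]{FLM}, the maximum of $v$ over $s$-concave measures is $\frac{N^2}{n} \sum_{j=0}^{n-1} (\beta+j)^{-2} \asymp 1+n|s|$, and it is attained by $\mu_{n,\beta}$. So, in the ranges of Theorems \ref{kl} and \ref{wass}, the suprema of $1+D(\mu \| \LC)$ and $1+W_2(\mu,\LC)^2$ are of order $1+n|s|$. In contrast, by Theorem \ref{tv}, an $s$-concave measure within total variation distance $1$ of a Gaussian has $v \leq C$, however large $n|s|$ is.
\end{remark}

We close with a limitation. The additive constants in our formulas cannot be removed, because $v$ does not detect log-concavity exactly: a product of exponential laws has $v=1$ and belongs to $\LC$. For an individual measure close to $\LC$, our only comparison is Theorem \ref{small}. We do not know whether it has a dimension-free analog for $D_\infty(\LC \| \mu)$, or for $D(\mu \| \LC)$ when $s \geq -\frac12$.

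\end{document}
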